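# A Uniformly Convergent Horn–Schunck Algorithm of Linear Cost in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Horn–Schunck (HS) iteration converges whenever the optical flow problem is well-posed, but its speed depends on the image. We construct a pyramid version of it whose cycle costs $O(N)$ arithmetic operations on $N$ pixels. For every well-posed problem, each cycle contracts the energy error by a factor that depends only on the dimension and on the stencil of the Laplacian. The HS system can therefore be solved to relative accuracy $\varepsilon$ in $O(N\log(1/\varepsilon))$ operations, setup included, whatever the image and the regularization weight. The result extends to all pointwise convex quadratic data terms and to regularizers of any integer order with two-sided curvature bounds. The rate then depends on the order, on the ratio of these bounds, and, beyond first order, on the aspect ratio of the lattice. In contrast, we show that standard Galerkin multigrid with Gauss–Seidel smoothing can need $c\sqrt N$ V-cycles on a planar image whose intensity is a cubic polynomial.

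**Key words.** optical flow, Horn–Schunck algorithm, multigrid, optimal complexity

**AMS subject classifications.** 68U10, 65F08, 65F10, 65N55

## 1. Introduction

The method of Horn and Schunck [9] estimates motion by balancing the constancy of brightness against the smoothness of the displacement. It leads to a large linear system, which the original algorithm solves by alternating a local average with a pointwise correction. Le Tarnec, Destrempes, Cloutier, and Garcia [14] proved that this iteration converges in any dimension, provided that the intensity gradients span the space. Their proof ends with a compactness argument and gives no rate.

This leaves open the cost of computing the flow. The best one can expect of a linearly convergent solver is a bounded number of operations per pixel and per digit. Multigrid methods have long been applied to optical flow with this aim, often with excellent observed performance [18, 7, 3, 11]. The obstacle to a guarantee is that a field tangent to the level sets of the image has no cost in the quadratic part of the data term. Such fields turn with the image, and a fixed coarse grid cannot follow them. The system also need not be an M-matrix, as scalar diffusion problems are.

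We prove that this cost is attainable for every well-posed image. The algorithm is deterministic and keeps the form of the HS iteration, with two changes. The average is taken over the parents of a node in a pyramid, instead of over its neighbors. Each node also carries an affine motion instead of a displacement. The cycle inverts the data term exactly, and replaces the regularizer by a quadratic form that is equivalent to it uniformly in the image. The same computation gives the error covariance at every pixel up to a constant factor.

We also prove that some adaptation to the image is necessary. No V-cycle made of successive minimizations over fixed subspaces, of bounded dimension and bounded overlap on each level, converges uniformly.

Section 2 sets out the problem. Section 3 reviews earlier solvers and states the lower bounds. Section 4 gives the algorithm, three hypotheses on the pyramid, and the main result, which is proved in section 5. A pyramid is constructed in section 6 and shown to satisfy the hypotheses in section 7. Appendix A proves an extension lemma, Appendix B proves the lower bounds, and Appendix C treats the covariances.

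## 2. Statement of the problem

Let $\Lambda=\prod_{k=1}^n\{0,\dots,N_k-1\}$ be a lattice of $N$ pixels. A field is a map $u:\Lambda\to\mathbb R^m$, and $\|u\|$ is its Euclidean norm. For a symmetric operator $A$, we write $A[v]=v\cdot Av$, and $A\preceq A'$ means that $A[v]\le A'[v]$ for all $v$. The identity is denoted by $\mathcal I$. Operations are counted in exact real arithmetic.

In the HS problem, $m=n$, and we are given the gradient $\nabla I_x$ and the time derivative $I_{t,x}$ of the intensity at each pixel $x$. For a weight $\alpha>0$, the flow minimizes

$$(2.1)\qquad \sum_{x}(\nabla I_x\cdot u_x+I_{t,x})^2+\frac\alpha2\sum_{x,y}\lambda_{xy}|u_x-u_y|^2 .$$

The coefficients $\lambda_{xy}\ge0$ are symmetric, satisfy $\sum_y\lambda_{xy}=1$, and vanish if $|x-y|_\infty>1$. They are at least some $\lambda_0>0$ for nearest neighbors. These conditions hold for all the Laplacians of [14, section 6]. With $\bar u_x=\sum_y\lambda_{xy}u_y$, the HS iteration is

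$$(2.2)\qquad u_x\leftarrow \bar u_x-\frac{\nabla I_x\cdot\bar u_x+I_{t,x}}{\alpha+|\nabla I_x|^2}\,\nabla I_x .$$

We treat a wider class of energies. Fix an integer $s\ge1$, and assume that $N_k\ge s+1$ for all $k$. For $s=1$ this is no restriction, since a direction with $N_k=1$ can be deleted. Let $\delta^\beta$ be the forward difference of multi-index $\beta$, and set

$$|u|_s^2=\sum_{|\beta|=s}\ \sum_{x,\,x+\beta\in\Lambda}|\delta^\beta u(x)|^2 .$$

By Newton's interpolation formula, $|u|_s=0$ exactly when $u$ is a polynomial of degree less than $s$. The energy is

$$(2.3)\qquad E(u)=D(u)+R(u),\qquad D(u)=\sum_{x\in\Lambda}\big(J_x[u_x]-2b_x\cdot u_x+c_x\big).$$

Here the $J_x$ are arbitrary positive semidefinite $m\times m$ matrices, and $J$ denotes the block diagonal matrix that they form. The regularizer $R$ is differentiable, and there are $0<\alpha_1\le\alpha_2$ such that

$$(2.4)\qquad \alpha_1|v|_s^2\le R(u+v)-R(u)-\nabla R(u)\cdot v\le\alpha_2|v|_s^2\quad\text{for all }u,v.$$

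When $R$ is a quadratic form, we identify it with its matrix and write $A=J+R$.

The energy (2.1) has $s=1$, $J_x=\nabla I_x\nabla I_x^T$, and

$$(2.5)\qquad \alpha_1=\lambda_0\alpha,\qquad \alpha_2=n3^{n-1}\alpha .$$

For the upper bound, join $x$ to $y$ by a monotone path of at most $n$ edges. A given edge occurs in such paths for at most $2\cdot3^{n-1}$ points $x$.

The class also contains the combined local–global data term [4] and thin-plate regularizers ($s=2$). It contains the nonquadratic regularizer of Weickert and Schnörr [19], with $\alpha_2/\alpha_1$ determined by its convexity parameter.

We say that the *rank condition* holds if no nonzero polynomial field $q$ of degree less than $s$ satisfies $J_xq(x)=0$ at every pixel. In that case $E$ is strongly convex and has a unique minimizer $\hat u$. Otherwise $E$ is affine along $q$, and the problem is ill-posed. For (2.1), this is the condition of [14] that the gradients span $\mathbb R^n$. We call $E(u)-E(\hat u)$ the *energy error*.

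## 3. Previous solvers

The HS matrix is block diagonally dominant in the sense of Kyng, Lee, Peng, Sachdeva, and Spielman [13], whose results are the best published bounds we know for it. Their randomized solver takes $O(N\log^{2+o(1)}N)$ operations to build and $O(N\log^{1+o(1)}N)$ per digit. They also obtain $O(N)$ per digit after a polynomial-time precomputation. For scalar planar Laplacians, linear work was reached by Koutis and Miller [12]. These results do not cover regularizers of higher order, which are not diagonally dominant.

The algorithm closest to ours is that of Luettgen, Karl, and Willsky [15]. They replace the HS regularizer by a model on a quadtree, and compute the resulting estimate and its covariances in two sweeps. Irving, Fieguth, and Willsky [10] let the nodes of the tree overlap to remove block artifacts. We keep their two sweeps, and design the model so that it is provably equivalent to the original energy for all data.

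Other ingredients also have a history. Affine motions on a pyramid appear in [1], and local polynomials joined by a partition of unity in [16]. The estimates of section 7 adapt classical multilevel norm equivalences [2, 17] and Dorronsoro's description of Sobolev norms by local polynomial approximation [5]. Fefferman, Israel, and Luli [6] use local polynomials to compute nearly optimal Sobolev interpolants when the integrability exponent exceeds the dimension.

We now show that geometric multigrid does not settle the question. A *correction* in a subspace $X$ of fields replaces $u$ by the minimizer of $E$ on $u+X$. Multigrid with Galerkin coarse operators and block Gauss–Seidel smoothing is a sequence of such corrections [20]. Let $|X|$ be the number of pixels at which some element of $X$ is nonzero.

In the next two statements, $\Lambda=\{0,\dots,K\}^2$, and the energy is (2.1) with the five-point regularizer $R(u)=|u|_1^2$. The images satisfy the rank condition, and their gradients are bounded independently of $K$.

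**Proposition 3.1.** *Let $K\ge4$ be a power of two and $I(x)=x_2+x_1^2/(2K)+x_1^3/(3K^2)$. Consider Galerkin multigrid with bilinear interpolation, at most $\sigma$ sweeps of $2\times2$ block Gauss–Seidel per visit to a level, and an exact solve on the grid of four nodes. For some starting field, halving the energy error takes at least $cN^{1/2}/\sigma$ V-cycles, or at least $cN^{1/4}/\sigma$ W-cycles. Here $c>0$ is an absolute constant.*

**Proposition 3.2.** *For every $d\ge1$ there is $c>0$ with the following property. Given subspaces $X_1,\dots,X_M$ of dimension at most $d$, there are a polynomial image of degree at most $d+1$ and a starting field for which the successive corrections do not halve the energy error unless*

$$\sum_{k=1}^M|X_k|\ge c\,N^{1+1/(d^2+d+3)} .$$

A V-cycle whose supports have bounded overlap on each level contributes only $O(N\log N)$ to this sum. Thus neither interpolation of a higher fixed order nor smoothing blocks of a larger fixed size restore uniform convergence. Both propositions are proved in Appendix B.

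## 4. Statement of the main result

A *pyramid* consists of the following objects, none of which depends on the image:

- finite sets of nodes $\Lambda_0=\Lambda,\Lambda_1,\dots,\Lambda_L=\{o\}$, regarded as disjoint;
- weights $w_{ij}\ge0$ for $i\in\Lambda_\ell$ and $j\in\Lambda_{\ell+1}$, where $j$ is called a parent of $i$ if $w_{ij}>0$;
- finite-dimensional spaces $\mathcal A_0\supset\dots\supset\mathcal A_L$ of $\mathbb R^m$-valued polynomials, where $\mathcal A_L$ consists of those of degree less than $s$;
- a Euclidean norm $\|\cdot\|_i$ on $\mathcal A_\ell$ for each $i\in\Lambda_\ell$.

Let $H_i$ be the space $\mathcal A_\ell$ with the norm $\|\cdot\|_i$. A *configuration* $p$ assigns a polynomial $p_i\in H_i$ to each node. We write

$$\bar p_i=\sum_jw_{ij}p_j,\qquad (\Gamma p)_x=\Gamma_xp_x=p_x(x)\quad(x\in\Lambda).$$

We make three hypotheses, with constants $C_1,C_2\ge1$.

(P1) For each $i\ne o$, $\sum_jw_{ij}=1$.

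(P2) Every configuration satisfies $|\Gamma p|_s^2\le C_1\sum_{i\ne o}\|p_i-\bar p_i\|_i^2$.

(P3) For every field $u$, there is a configuration with $\Gamma p=u$ and $\sum_{i\ne o}\sum_jw_{ij}\|p_i-p_j\|_i^2\le C_2|u|_s^2$.

We now describe the algorithm. Fix $\theta>0$, and let $S_{ij}:H_j\to H_i$ be the inclusion. The superscript $T$ denotes the adjoint. Once per image, compute from the pixels upward

$$(4.1)\qquad V_x=\Gamma_x^TJ_x\Gamma_x,\quad P_i=\theta(\theta\mathcal I+V_i)^{-1},\quad W_i=\theta(\mathcal I-P_i),\quad V_j=\sum_iw_{ij}S_{ij}^TW_iS_{ij}.$$

Given a field $g$, compute upward

$$(4.2)\qquad \rho_x=\Gamma_x^Tg_x,\qquad \rho_j=\sum_iw_{ij}S_{ij}^TP_i\rho_i,$$

and then downward

$$(4.3)\qquad p_o=V_o^{-1}\rho_o,\qquad p_i=P_i\bar p_i+\theta^{-1}P_i\rho_i .$$

Set $Bg=\Gamma p$. One *cycle* is

$$(4.4)\qquad u^{k+1}=u^k-\tfrac12B\,\nabla E(u^k).$$

**Theorem 4.1.** *Assume* (2.4) *and* (P1)–(P3). *Let $\theta=C_1\alpha_2$ and $\kappa=C_1C_2\alpha_2/\alpha_1$. Then $V_o$ is invertible if and only if the rank condition holds. In that case:*

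- *For every $u^0$, $\;E(u^k)-E(\hat u)\le(1-1/\kappa)^k\,\big(E(u^0)-E(\hat u)\big)$.*
- *If $R$ is a quadratic form, then $B$ is symmetric and $A\preceq B^{-1}\preceq\kappa A$.*
- *If moreover $D\ge0$ and $u^0=0$, then $E(u^1)\le\kappa E(\hat u)$.*

**Theorem 4.2.** *The pyramid of section 6 satisfies* (P1)–(P3). *If $s=1$, the constants $C_1,C_2$ depend only on $n$. If $s\ge2$, they depend only on $n$, $s$, and the aspect ratio $\max N_k/\min N_k$. For fixed $n,m,s$, each of* (4.1)–(4.3) *takes $O(N)$ operations and $O(\log N)$ parallel steps.*

Together with (2.5), these theorems give the following.

**Corollary 4.3.** *Suppose that the intensity gradients span $\mathbb R^n$, and let $0<\varepsilon\le1/2$. The cycles* (4.4) *reduce the energy error of* (2.1) *by the factor $\varepsilon$ in at most $C(n,\lambda_0)\,N\log(1/\varepsilon)$ operations, setup included. The constant does not depend on the image, on $\alpha$, or on $N_1,\dots,N_n$.*

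In particular, the rate does not deteriorate as the gradients approach a common hyperplane.

## 5. Proof of the main result

By induction on the level, $V_i\succeq0$ and $0\preceq P_i\preceq\mathcal I$. Hence

$$(5.1)\qquad 0\preceq W_i\preceq\theta\mathcal I,$$

however large the matrices $J_x$ may be. By (P1), every quadratic form $W$ on $H_i$ and every $z\in H_i$ satisfy

$$(5.2)\qquad \sum_jw_{ij}W[p_j-z]=W[\bar p_i-z]+\sum_jw_{ij}W[p_j-\bar p_i].$$

Define

$$(5.3)\qquad Q(p)=\sum_{i\ne o}\Big(\theta\|p_i-\bar p_i\|_i^2+\sum_jw_{ij}W_i[p_j-\bar p_i]\Big),\qquad G[v]=\min_{\Gamma p=v}Q(p).$$

Since $Q$ is a nonnegative quadratic form and $\Gamma$ is onto, the minimum is attained and $G$ is a quadratic form. It depends on the image through the $W_i$.

**Lemma 5.1.** *For every field $v$, $\;\theta C_1^{-1}|v|_s^2\le G[v]\le\theta C_2|v|_s^2$.*

*Proof.* From (5.1), and from (5.2) with $W=\mathcal I$ and $z=p_i$,

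$$\theta\sum_{i\ne o}\|p_i-\bar p_i\|_i^2\le Q(p)\le\theta\sum_{i\ne o}\sum_jw_{ij}\|p_i-p_j\|_i^2 .$$

Apply (P2) on the left and (P3) on the right. ■

Eliminating a node would normally couple its parents to one another. The second term of $Q$ cancels this coupling exactly.

**Lemma 5.2.** *For every field $g$ and every configuration $p$,*

$$(5.4)\qquad\begin{aligned}J[\Gamma p]-2g\cdot\Gamma p+Q(p)={}&V_o[p_o]-2\rho_o\cdot p_o-\theta^{-1}\sum_{i\ne o}P_i[\rho_i]\\&+\sum_{i\ne o}(\theta\mathcal I+V_i)\big[p_i-P_i\bar p_i-\theta^{-1}P_i\rho_i\big].\end{aligned}$$

*Proof.* Let $\Phi_\ell=\sum_{i\in\Lambda_\ell}(V_i[p_i]-2\rho_i\cdot p_i)$, so that $\Phi_0=J[\Gamma p]-2g\cdot\Gamma p$. Completing the square in $H_i$ gives

$$\begin{aligned}V_i[p_i]-2\rho_i\cdot p_i+\theta\|p_i-\bar p_i\|_i^2={}&(\theta\mathcal I+V_i)\big[p_i-P_i\bar p_i-\theta^{-1}P_i\rho_i\big]-\theta^{-1}P_i[\rho_i]\\&+W_i[\bar p_i]-2P_i\rho_i\cdot\bar p_i .\end{aligned}$$

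Add $\sum_jw_{ij}W_i[p_j-\bar p_i]$ to both sides. By (5.2) with $z=0$, the last line becomes

$$\sum_jw_{ij}\big(W_i[S_{ij}p_j]-2P_i\rho_i\cdot S_{ij}p_j\big).$$

By (4.1) and (4.2), the sum of this expression over $i\in\Lambda_\ell$ is $\Phi_{\ell+1}$. Summing over $\ell<L$ gives (5.4). ■

*Proof of Theorem 4.1.* First take $g=0$. Suppose that $V_o[q]=0$, and define $p_o=q$ and $p_i=P_i\bar p_i$. By (5.4), $J[\Gamma p]+Q(p)=0$. Thus $p_i=\bar p_i$ for every $i\ne o$, so all the $p_i$ equal $q$, and $J_xq(x)=0$ on $\Lambda$. Conversely, if $q\in\mathcal A_L$ satisfies $J_xq(x)=0$ on $\Lambda$, then (5.4) applied to the constant configuration $q$ gives $V_o[q]=0$. This proves the assertion on $V_o$.

Assume now the rank condition. For any $g$, the configuration (4.3) minimizes the right side of (5.4), and hence the left side. Therefore $Bg$ minimizes

$$\Psi(v)=J[v]+G[v]-2g\cdot v .$$

The form $J+G$ is positive definite by Lemma 5.1, so

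$$(5.5)\qquad B=(J+G)^{-1}.$$

With our choice of $\theta$, Lemma 5.1 reads

$$(5.6)\qquad \alpha_2|v|_s^2\le G[v]\le\kappa\alpha_1|v|_s^2 .$$

Let $g=-\frac12\nabla E(u)$. By (2.4) and (5.6), every $v$ satisfies

$$\kappa\,\Psi(v/\kappa)\le E(u+v)-E(u)\le\Psi(v).$$

It follows that

$$E(u+Bg)-E(u)\le\Psi(Bg)\le\Psi\big((\hat u-u)/\kappa\big)\le\kappa^{-1}\big(E(\hat u)-E(u)\big),$$

which is the first claim.

If $R$ is a quadratic form, then (2.4) and (5.6) give $R\preceq G\preceq\kappa R$. The second claim follows from (5.5). If also $u^0=0$, then $g=b$, and $u^1$ minimizes $D+G$. Hence $E(u^1)\le D(\hat u)+G[\hat u]\le D(\hat u)+\kappa R(\hat u)$, which gives the third claim. ■

*Remark.* Lemma 5.1 and (5.5) hold for every $\theta>0$. For (2.1), one may therefore take $\theta=\alpha$ and use $B$ to precondition conjugate gradients. The condition number remains bounded in terms of $n$ and $\lambda_0$, and the values of $C_1$ and $C_2$ are not needed.

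## 6. The pyramid in dimension $n$

**6.1. Description of the scheme.** Put $r=s+2$. Let $\omega(t)=2^{1-r}\binom rt$ for $t=0,\dots,r$, and $\omega(t)=0$ for other integers. Call the direction $k$ *active* at level $\ell$ if $2^\ell<N_k$. Let $L$ be the first level with no active direction.

The set $\Lambda_\ell$ is the product over $k$ of the sets

$$\{a\in2^\ell\mathbb Z:\ -r(2^\ell-1)\le a\le N_k-1\}\quad\text{if $k$ is active},\qquad\{0\}\quad\text{otherwise}.$$

For $i\in\Lambda_\ell$ and $j\in\Lambda_{\ell+1}$, set

$$(6.1)\qquad w_{ij}=\prod_{k\text{ active at level }\ell+1}\omega\big(2^{-\ell}(i_k-j_k)\big).$$

The space $\mathcal A_\ell$ consists of the polynomials of degree at most $s$ whose monomials of degree $s$ involve only active variables. With $\nu_\ell=\prod_k\min(2^\ell,N_k)$, the norms are

$$(6.2)\qquad \|q\|_i^2=\nu_\ell\sum_{|\gamma|\le s}4^{\ell(|\gamma|-s)}|\partial^\gamma q(i)|^2 .$$

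For $s=1$, the weights are products of $3/4$ and $1/4$, as in bilinear upsampling, and each node carries an affine motion. In the planar HS problem, the matrices in (4.1) have size at most $6\times6$. In the first cycle from $u^0=0$, the value part of (4.3) at a pixel is exactly (2.2), with $\theta$ in place of $\alpha$ and $\bar p_x(x)$ in place of $\bar u_x$.

**6.2. Operation count.** In the rest of this section and in section 7, $C$ denotes constants that depend only on $n$ and $s$. If $j$ is a parent of $i\in\Lambda_\ell$, then

$$(6.3)\qquad i-j\in2^\ell\{-r,\dots,r\}^n .$$

For a direction that is inactive at level $\ell+1$, this follows from $j_k=0$ and $N_k\le2^{\ell+1}$. Each node thus has at most $C$ parents and $C$ children, and $\dim H_i\le Cm$. For $\ell<L$, we have $\operatorname{Card}\Lambda_\ell\le CN/\nu_\ell\le CN2^{-\ell}$. The nodes of one level can be treated simultaneously, and $L=\lceil\log_2\max N_k\rceil$. This proves the cost bounds of Theorem 4.2.

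## 7. Verification of the hypotheses

**Proposition 7.1.** *The pyramid of section 6 satisfies* (P1).

*Proof.* Let $i\in\Lambda_\ell$, and let $k$ be active at level $\ell+1$. Every $a\in2^{\ell+1}\mathbb Z$ with $0\le i_k-a\le r2^\ell$ lies between $-r(2^{\ell+1}-1)$ and $N_k-1$. The factor of $\sum_jw_{ij}$ in direction $k$ is therefore the sum of $\omega$ over all even integers or over all odd integers. Both sums equal 1. ■

**Proposition 7.2.** *The pyramid of section 6 satisfies* (P2), *with $C_1$ depending only on $n$ and $s$.*

*Proof.* Let $\chi_\ell$ be the indicator function of $\{0,\dots,2^\ell-1\}$. Define the discrete B-spline $\phi_\ell=2^{\ell(1-r)}\chi_\ell^{*r}$ by $r$-fold convolution. It is supported in $[0,r(2^\ell-1)]$. From $\chi_{\ell+1}=\chi_\ell+\chi_\ell(\cdot-2^\ell)$ we get

$$\phi_{\ell+1}=\sum_t\omega(t)\,\phi_\ell(\cdot-t2^\ell).$$

By induction, the translates of $\phi_\ell$ by $2^\ell\mathbb Z$ sum to 1. Since $\delta\chi_\ell$ has $\ell^1$ norm 2, we also have

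$$(7.1)\qquad |\delta^t\phi_\ell|\le2^t2^{-\ell t}\qquad(0\le t\le r-1=s+1).$$

For $i\in\Lambda_\ell$ and $x\in\mathbb Z^n$, let $\varphi_i(x)$ be the product of $\phi_\ell(x_k-i_k)$ over the active directions. The set $\Lambda_\ell$ indexes every translate that does not vanish on $\Lambda$. Hence $\varphi_j=\sum_iw_{ij}\varphi_i$ on $\Lambda$. With $z_i=p_i-\bar p_i$, it follows that

$$\sum_{i\in\Lambda_\ell}\varphi_ip_i=y_\ell+\sum_{j\in\Lambda_{\ell+1}}\varphi_jp_j\quad\text{on }\Lambda,\qquad\text{where }y_\ell=\sum_{i\in\Lambda_\ell}\varphi_iz_i .$$

Summing over the levels gives

$$(7.2)\qquad \Gamma p=p_o+\sum_{\ell<L}y_\ell\quad\text{on }\Lambda .$$

We estimate the $y_\ell$ on the larger box $\Omega=\{x\in\mathbb Z^n:|x_k|\le2rN_k\text{ for all }k\}$. Let $|\gamma|\le s+1$. The function $\delta^\gamma(\varphi_iz_i)$ is nonzero at no more than $C\nu_\ell$ points of $\Omega$, all within $C2^\ell$ of $i$. For fixed $\ell$, these sets have overlap at most $C$. By (6.2), (7.1), and the discrete product rule, the function is bounded on $\Omega$ by $C2^{\ell(s-|\gamma|)}\nu_\ell^{-1/2}\|z_i\|_i$. Therefore

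$$(7.3)\qquad \|\delta^\gamma y_\ell\|_{\ell^2(\Omega)}\le C2^{\ell(s-|\gamma|)}a_\ell,\qquad a_\ell^2=\sum_{i\in\Lambda_\ell}\|z_i\|_i^2 .$$

Let $|\beta|=s$ and $\ell'\le\ell<L$. We claim that

$$(7.4)\qquad \Big|\sum_{x\in\Omega}\delta^\beta y_{\ell'}(x)\cdot\delta^\beta y_\ell(x)\Big|\le C2^{\ell'-\ell}a_{\ell'}a_\ell .$$

If $\beta$ involves only directions that are inactive at level $\ell$, then $\delta^\beta y_\ell=\sum_i\varphi_i\delta^\beta z_i=0$, by the definition of $\mathcal A_\ell$.

Otherwise, choose a direction $k$ that is active at level $\ell$ and has $\beta_k\ge1$. It is also active at level $\ell'$. Both functions, together with their differences of order at most $s+1$, vanish for $|x_k|\ge(r+1)N_k$. Summation by parts in direction $k$ thus has no boundary term. It bounds the left side of (7.4) by

$$\|\delta^{\beta-e_k}y_{\ell'}\|_{\ell^2(\Omega)}\,\|\delta^{\beta+e_k}y_\ell\|_{\ell^2(\Omega)},$$

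and (7.3) proves the claim.

Since $|p_o|_s=0$, (7.2) and (7.4) give

$$|\Gamma p|_s^2\le C\sum_{\ell'\le\ell}2^{\ell'-\ell}a_{\ell'}a_\ell\le C\sum_\ell a_\ell^2 .\qquad■$$

For (P3) we use the following lemma, proved in Appendix A. We write $\iota=\sqrt{-1}$.

**Lemma 7.3.** *Every field can be written on $\Lambda$ as $u=q+U$, where $q\in\mathcal A_L$ and $U(x)=\sum_\xi c_\xi e^{\iota\xi\cdot x}$ is a real trigonometric polynomial with $\xi_k\in(\pi/N_k)\mathbb Z$, $|\xi|_\infty\le\pi$, and*

$$N\sum_\xi|\xi|^{2s}|c_\xi|^2\le C_0|u|_s^2 .$$

*The constant $C_0$ depends only on $n$ if $s=1$, and only on $n$, $s$, and the aspect ratio otherwise.*

**Proposition 7.4.** *The pyramid of section 6 satisfies* (P3), *with $C_2\le CC_0$.*

*Proof.* Put $U_0=U$. For $\ell\ge1$, let $U_\ell$ be the part of $U$ with $|\xi|_\infty<\pi2^{-\ell}$. If $k$ is inactive at level $\ell$, these frequencies satisfy $|\xi_k|<\pi/N_k$, so $U_\ell$ does not depend on $x_k$. For $i\in\Lambda_\ell$, let $p_i$ be the sum of $q$ and the Taylor polynomial of degree $s$ of $U_\ell$ at $i$. Then $p_i\in\mathcal A_\ell$ and $\Gamma p=u$.

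Fix $\ell<L$, and put $h=2^\ell$. Any trigonometric polynomial $F$ whose frequencies are among those of $U_\ell$, with coefficients $\hat F_\xi$, satisfies

$$(7.5)\qquad \nu_\ell\sum_{i\in\Lambda_\ell}|F(i)|^2\le CN\sum_\xi|\hat F_\xi|^2 .$$

To see this, apply the inequality $h|F(a)|^2\le2\int_a^{a+h}(|F|^2+h^2|F'|^2)$ in each active variable. The intervals do not overlap and lie within $C$ periods. Parseval's identity and $h|\xi_k|\le\pi$ then give (7.5).

Now fix $|\gamma|\le s$ and one of the boundedly many offsets $z$ allowed by (6.3). Whenever $j=i-z$ is a parent of $i$, we have $\partial^\gamma(p_i-p_j)(i)=F(i)$, where

$$F(x)=\sum_\xi c_\xi(\iota\xi)^\gamma\,\eta(\xi)\,e^{\iota\xi\cdot x}.$$

The sum runs over the frequencies of $U_\ell$. Here $\eta(\xi)=1$ if $|\xi|_\infty\ge\pi/(2h)$, and otherwise

$$\eta(\xi)=1-e^{-\iota\xi\cdot z}\sum_{t=0}^{s-|\gamma|}\frac{(\iota\xi\cdot z)^t}{t!}.$$

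In both cases $|\eta(\xi)|\le C(h|\xi|)^{s+1-|\gamma|}$. Apply (7.5), multiply by $h^{2(|\gamma|-s)}$, and sum over $\gamma$ and $z$. Since $w_{ij}\le1$, we obtain

$$(7.6)\qquad \sum_{i\in\Lambda_\ell}\sum_jw_{ij}\|p_i-p_j\|_i^2\le CN\sum_{|\xi|_\infty\le\pi/h}(h|\xi|)^2\,|\xi|^{2s}|c_\xi|^2 .$$

For each $\xi$, the factors $(h|\xi|)^2$ with $h|\xi|_\infty\le\pi$ form a geometric series with sum at most $C$. Summing (7.6) over $\ell$ and using Lemma 7.3 finishes the proof. ■

Theorem 4.2 is now proved. The factor $(h|\xi|)^2$ in (7.6) is the reason for using affine motions when $s=1$. With translations alone it would be absent, and this argument would lose a factor $L$.

## 8. Conclusion

In any fixed dimension, every well-posed HS problem can be solved with a bounded number of operations per pixel and per digit. The solver is the HS update, applied from parents to children in a pyramid of affine motions. Its prolongation adapts to the image through the matrices $P_i$, which is how it avoids the lower bounds of section 3.

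We have not optimized the constants or tested the method numerically. The theorem requires a quadratic data term and the bounds (2.4), so it does not cover total variation or the outer loop of a warping scheme.

## Appendix A

*Proof of Lemma 7.3.* It suffices to find $q\in\mathcal A_L$ and an extension $\tilde u$ of $u-q$ to $\mathbb Z^n$, with period $2N_k$ in direction $k$, such that

$$(A.1)\qquad \sum_{|\beta|=s}\|\delta^\beta\tilde u\|^2\le C'|u|_s^2 .$$

The norms on the left are taken over one period, and $C'$ must have the dependence stated for $C_0$. Indeed, expand $\tilde u$ in frequencies from $(-\pi,\pi]^n$, and let $U$ be the real part of the expansion. Parseval's identity and the bound $|e^{\iota t}-1|\ge2|t|/\pi$ on $[-\pi,\pi]$ then give the lemma.

For $s=1$, take $q=0$ and reflect $u$ evenly about the hyperplanes $x_k=-1/2$ and $x_k=N_k-1/2$. Then (A.1) holds with $C'=2^n$.

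For $s\ge2$, we first construct a linear extension $v\mapsto\tilde v$ from $\{0,\dots,M-1\}$ to $2M$-periodic sequences such that

$$(A.2)\qquad \|\delta^t\tilde v\|\le C\sum_{t'\le t}M^{t'-t}\|\delta^{t'}v\|\qquad(0\le t\le s).$$

If $M$ is bounded in terms of $s$, padding with zeros suffices. Otherwise we use the reflection of Hestenes [8]. Choose $\zeta_1,\dots,\zeta_s$ with $\sum_a\zeta_aa^t=(-1)^t$ for $0\le t<s$, and set

$$v(-x)=\sum_{a=1}^s\zeta_av(ax),\qquad 0\le x\le M'=\lfloor(M-1)/(2s)\rfloor .$$

This rule reproduces polynomials of degree less than $s$. A difference of order $t$ on nonpositive points is a bounded combination of differences of order $t$ of the original sequence, each used a bounded number of times. A difference of order $t$ that straddles 0 is a linear function of $v(0),\dots,v(s^2)$ that vanishes on polynomials of degree less than $t$. It is therefore also such a combination.

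Treat the other endpoint in the same way. Multiply by a cutoff that equals 1 on the original interval, vanishes beyond distance $M'/2$ from it, and has differences of order $t$ bounded by $CM^{-t}$. After periodization, the product rule gives (A.2).

Choose $q\in\mathcal A_L$ so that $\delta^\gamma(u-q)$ has mean zero on its domain for every $|\gamma|<s$. These conditions form an invertible triangular system. The discrete Poincaré inequality on boxes, applied repeatedly, gives

$$\|\delta^\gamma(u-q)\|\le C(\max_kN_k)^{s-|\gamma|}|u|_s .$$

Extend $u-q$ in each direction in turn. By (A.2),

$$\|\delta^\beta\tilde u\|\le C\sum_{\gamma\le\beta}(\min_kN_k)^{|\gamma|-s}\|\delta^\gamma(u-q)\|\qquad(|\beta|=s),$$

and (A.1) follows. ■

## Appendix B

We prove Propositions 3.1 and 3.2. The images have $\nabla I_x=(f(x_1/K),1)$, where $f$ is a polynomial with $|f|\le C$ and $1\le f'\le C$ on $[0,1]$. Constants are absolute for Proposition 3.1 and depend on $d$ for Proposition 3.2. For a field $v=(v_1,v_2)$,

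$$A[v]=\|fv_1+v_2\|^2+|v|_1^2 .$$

On $k\ge2$ consecutive columns, the variance of $f$ is at least $c(k/K)^2$. Taking means over these columns, every $a\in\mathbb R^2$ therefore satisfies

$$(B.1)\qquad \operatorname{mean}\,(fa_1+a_2)^2=a_1^2\operatorname{var}f+(a_1\operatorname{mean}f+a_2)^2\ge c(k/K)^2|a|^2 .$$

For a nonzero subspace $X$, let $\mu(X)$ be the minimum of $A[v]/\|v\|^2$ on $X$.

**Lemma B.1.** *There is a starting field such that, if corrections in $X_1,\dots,X_M$ halve its energy error, then $\sum_k|X_k|/\mu(X_k)\ge cNK^2$.*

*Proof.* Let $g$ be the constant field $(1,0)$. Start from $\hat u+e$, where $e=A^{-1}g$. The field $z=(1,-f)$ has $g\cdot z=N$ and $A[z]\le CN/K^2$. The initial energy error is thus

$$A[e]\ge(g\cdot z)^2/A[z]\ge cNK^2 .$$

The $k$th correction subtracts from the error its $A$-orthogonal projection $v^k$ onto $X_k$. The total decrease of the energy is therefore $\Delta=\sum_kA[v^k]$. On the other hand,

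$$\Delta=A[e]-A\Big[e-\sum_kv^k\Big]\le2\sum_kg\cdot v^k\le2\sum_k\Big(\frac{|X_k|}{\mu(X_k)}A[v^k]\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives $\Delta\le4\sum_k|X_k|/\mu(X_k)$, and $\Delta\ge A[e]/2$ by assumption. ■

*Proof of Proposition 3.1.* Here $f(t)=t+t^2$. A Gauss–Seidel step on the grid of mesh $h$ is a correction in $X=\{\phi a:a\in\mathbb R^2\}$, where $\phi$ is a bilinear hat function. We have $\|\phi\|^2\le Ch^2$ and $|\phi|_1^2\ge c$. If $h\ge2$, then $\phi\ge1/4$ on a square of side $h/2$ in $\Lambda$. By (B.1),

$$(B.2)\qquad \mu(X)\ge c\,(h^{-2}+h^2K^{-2}).$$

For $h=1$, this follows from the gradient term alone.

The bound (B.2) also holds, with $h=K$, for the whole space of bilinear fields. Indeed, for bilinear $v_1$ and $v_2$, the polynomial $fv_1+v_2$ vanishes only if $v=0$. Moreover, the mean square on $\Lambda$ of a polynomial of degree at most 3 in each of $x_1/K$ and $x_2/K$ is comparable to the squared norm of its coefficients, uniformly in $K\ge4$.

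A sweep or coarsest solve at mesh $h$ thus contributes at most $CN\min(h^2,K^2h^{-2})$ to the sum in Lemma B.1. Summing over dyadic $h$, a V-cycle contributes at most $C\sigma NK$. A W-cycle visits the mesh $h$ at most $h$ times, and contributes at most $C\sigma NK^{3/2}$. Since $N=(K+1)^2$, Lemma B.1 gives both bounds. ■

*Proof of Proposition 3.2.* By decreasing $c$, we may assume that $K$ is large. Let

$$f_a(t)=t+\sum_{k=0}^da_kt^k,$$

with $a$ uniformly distributed in $[0,1]^{d+1}$. Put $\tau=K^{1/(d^2+d+3)}$ and $\eta=\tau/K$. We claim that every nonzero subspace $X$ of dimension at most $d$ satisfies

$$(B.3)\qquad \Pr\{\mu(X)\le\eta^2\}\le C\tau^{-2}.$$

Take a maximal $\eta$-separated subset of $\{v\in X:\|v\|=1,\ |v|_1\le\eta\}$. It has at most $(3/\eta)^d$ elements. If $\mu(X)\le\eta^2$, then one of them satisfies

$$(B.4)\qquad \|f_av_1+v_2\|\le C\eta .$$

For large $K$, this forces $\|v_1\|\ge c_1>0$.

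Fix such a $v$. The column masses $\sum_{x_2}|v(x_1,x_2)|^2$ have minimum at most $1/K$ and total variation at most $2\|v\|\,|v|_1\le2\eta$. Each is therefore at most $3\eta$.

Suppose that distinct $a$ and $a'$ both satisfy (B.4), and let $\psi=f_a-f_{a'}$. Factoring $\psi$ shows that $|\psi(t)|\ge c\,\epsilon^d|a-a'|$ at every $t\in[0,1]$ whose distance from the complex roots is at least $\epsilon$, for $0<\epsilon\le1$. This excludes at most $d(2\epsilon K+1)$ columns. With $\epsilon=c_2/\tau$ and $c_2$ small, their total mass is at most $c_1^2/2$. Hence

$$C\eta\ge\|\psi v_1\|\ge c\,\tau^{-d}|a-a'| .$$

The parameters satisfying (B.4) for this $v$ thus have measure at most $(C\eta\tau^d)^{d+1}$. Summing over $v$ gives the bound $C\eta\tau^{d^2+d}=C\tau^{-2}$, which proves (B.3).

For every $a$, (B.1) gives $J[v]\ge c\|v\|^2$ on constant fields. Since $J$ is bounded, the Poincaré inequality then gives $\mu(X)\ge cK^{-2}$. With (B.3), the expectation of $1/\mu(X)$ is at most $CK^2\tau^{-2}$. Some $a$ therefore satisfies

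$$\sum_k|X_k|/\mu(X_k)\le CK^2\tau^{-2}\sum_k|X_k| .$$

For this image, Lemma B.1 shows that halving the error requires $\sum_k|X_k|\ge cN\tau^2$, as claimed. ■

## Appendix C

Let $R$ be a quadratic form. Under the Gaussian density proportional to $e^{-E/2}$, the covariance of $u_x$ is the diagonal block $(A^{-1})_{xx}$. It measures how well the data determine the motion at $x$ in each direction.

**Proposition C.1.** *Let $R$ be a quadratic form, and assume the rank condition. With the pyramid of section 6 and the parameters of Theorem 4.1, all the blocks $B_{xx}$ can be computed in $O(N)$ operations in total, and*

$$B_{xx}\preceq(A^{-1})_{xx}\preceq\kappa B_{xx}.$$

*Proof.* The inequalities follow from $B\preceq A^{-1}\preceq\kappa B$. Let $Z$ be the operator of the form $J[\Gamma p]+Q(p)$. By (5.4), $Z$ is positive definite and $B=\Gamma Z^{-1}\Gamma^T$.

Consider a centered Gaussian configuration with covariance $\Sigma=Z^{-1}$. By (5.4) with $g=0$, the variables $p_o$ and $p_i-P_i\bar p_i$ are independent, with covariances $V_o^{-1}$ and $\theta^{-1}P_i$. Thus $\Sigma_{oo}=V_o^{-1}$, and for $i,i'\in\Lambda_\ell$ with $\ell<L$,

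$$\Sigma_{ii'}=P_i\Big(\sum_{j,j'}w_{ij}w_{i'j'}S_{ij}\Sigma_{jj'}S_{i'j'}^T\Big)P_{i'}+\mathbf 1_{i=i'}\,\theta^{-1}P_i .$$

If $|i-i'|_\infty\le r2^\ell$, then (6.1) shows that their parents satisfy $|j-j'|_\infty\le r2^{\ell+1}$. The recursion therefore closes on these $O(N)$ pairs. Finally, $B_{xx}=\Gamma_x\Sigma_{xx}\Gamma_x^T$. ■
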